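# Attainable and forbidden rates of consistency for the wavelet estimator with covariance-stationary m-END errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which rates of consistency the wavelet regression estimator can actually have when the errors are m-extended negatively dependent (m-END). For an equispaced design, an interior point, a smooth scaling function and covariance-stationary errors dominated by a square-integrable variable, we determine all possible orders of its variance. It follows that the exponents of the optimal root mean square rate over a Lipschitz ball fill exactly the first ⌈m/2⌉ of the disjoint intervals [1/3, 3/5], [5/7, 7/9], [9/11, 11/13], …. These rates are minimax among affine estimators, and among all estimators for Gaussian errors. We also find the most favourable covariance and its sharp constant. For m ≤ 2 and errors with ten moments, the best exponent of complete consistency over the ball is 3/5.

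**MSC:** 62G05; 62G20; 60G10

**Keywords:** Wavelet estimator; Mean consistency; Complete consistency; Forbidden rates; m-extended negative dependence

## 1 Introduction

We observe

$$Y_{ni}=g(t_{ni})+\varepsilon_{ni},\qquad t_{ni}=(i-\tfrac12)/n,\qquad 1\le i\le n, \tag{1}$$

where $g$ is an unknown function on $[0,1]$ and the errors have mean zero. For a scaling function $\phi$, put

$$E_0(x,y)=\sum_{l\in\mathbb Z}\phi(x-l)\phi(y-l),\qquad E_k(t,s)=2^kE_0(2^kt,2^ks).$$

The wavelet estimator of Antoniadis et al. [1] at level $k$ is

$$g_{n,k}(t)=\sum_{i=1}^nY_{ni}\int_{(i-1)/n}^{i/n}E_k(t,s)\,ds. \tag{2}$$

The following notion is due to Liu [2] for $m=1$, where it is called END, and to Wang et al. [3] in general.

**Definition 1.1** Random variables $X_1,\dots,X_n$ are *m-END with constant* $M\ge1$ if

$$P(X_i>x_i,\ i\in I)\le M\prod_{i\in I}P(X_i>x_i),\qquad P(X_i\le x_i,\ i\in I)\le M\prod_{i\in I}P(X_i\le x_i)$$

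for all real $x_i$ and every set $I$ of indices at mutual distance at least $m$.

**Definition 1.2** The array $\{\varepsilon_{ni}\}$ is *stochastically dominated* by $\varepsilon$ if $\sup_{n,i}P(|\varepsilon_{ni}|>x)\le CP(|\varepsilon|>x)$ for all $x\ge0$, with a fixed $C$.

Li et al. [4] proved consistency of (2) for negatively associated errors, and Ding et al. [5] for END errors. Xu et al. [6] treated weighted estimators with m-END errors. He and Chen [7] proved mean and complete consistency of (2) for m-END errors, with rates arbitrarily close to $n^{-1/3}$.

These are upper bounds for classes that contain independent errors, and $m$ does not enter their exponents. Yet negative dependence can produce cancellation. So we ask: *which rates actually occur under m-END errors, and how does the answer depend on m?*

We answer this in mean square for covariance-stationary errors, under assumptions (H₁)–(H₃) below. The possible rates form $\lceil m/2\rceil$ bands separated by gaps. For example, over a Lipschitz ball, an optimal rate that is $o(n^{-3/5})$ is automatically $O(n^{-5/7})$, and this can happen if and only if $m\ge3$. Passing from an odd $m$ to $m+1$ adds no rate and does not even improve the best asymptotic constant.

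Two lines of earlier work are closest. Hall and Hart [8] and Feng and Beran [9] found optimal rates under prescribed power laws for the dependence. The latter paper includes antipersistent errors, with spectral density asymptotic to $c|\omega|^s$, $0<s<1$, which is part of our first band. In another setting, Scardicchio et al. [10] observed that if the structure factor of a determinantal point process vanishes like a power, the sign of a gamma factor confines the exponent to $(0,2],[4,6],[8,10],\dots$. The alternating pattern of exponents is thus their observation. Here we assume no power law and deduce the required sign condition from m-END with arbitrary $M$. We then determine exactly which bands, and which profiles within them, occur for each $m$.

The proofs use several known ideas. The link between variances of smooth linear statistics and low-frequency spectral mass is standard; see [11]. Lemma 3.4 uses an auxiliary function in the manner of Cohn and Elkies [12]. The minimax lower bounds use a hard two-point subproblem, as in Donoho [13]. Clipping the terms of a telescoping sum of estimators appears in Yakowitz et al. [14].

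Below, $c$ and $C$ are positive constants that do not depend on $n$, $k$ or $g$, and $A\asymp B$ means $cB\le A\le CB$. We write $\Delta$ for the forward difference and $\operatorname{sd}$ for the standard deviation. Section 2 contains the results, Sect. 3 the lemmas, and Sect. 4 the proofs of the results.

## 2 Main results

Fix $m\ge1$, and let $r=2J+1$ be **the largest odd integer not exceeding $m$**. Thus $J+1=\lceil m/2\rceil$. We assume the following.

- **(H₁)** The rows of $\{\varepsilon_{ni}\}$ have mean zero and are m-END with a common constant $M$. The array is stochastically dominated by $\varepsilon$, and $E\varepsilon^2<\infty$.
- **(H₂)** $\operatorname{Cov}(\varepsilon_{ni},\varepsilon_{nl})=\gamma(i-l)$, where $\gamma$ does not depend on $n$ and $\sigma^2=\gamma(0)>0$.
- **(H₃)** $\phi$ is a real orthonormal scaling function of a multiresolution analysis. It is of class $C^{r+1}$, and $\phi,\dots,\phi^{(r+1)}$ decay faster than every power.

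Fix $t\in(0,1)$ and $\tau\in(0,1/4]$. A level $k$ is *admissible* if $n^\tau\le2^k\le n$. We always write $N=n/2^k$.

**Remark 2.1** Every nondegenerate, centred, strictly stationary m-END sequence with finite variance satisfies (H₁) and (H₂). Meyer's smooth scaling function and Daubechies' scaling functions of high enough order satisfy (H₃).

For $j\ge0$, let $\mathcal V_j$ be the set of functions $v:[1,\infty)\to(0,\infty)$ such that

$$x^{4j+1}v(x)\ \text{is nonincreasing and}\ x^{4j+3}v(x)\ \text{is nondecreasing}. \tag{3}$$

Such functions are continuous and decrease to zero. The first theorem lists all possible orders of the variance.

**Theorem 2.1** *Suppose (H₃) holds.*

*(i) Under (H₁) and (H₂), there are $j\in\{0,\dots,J\}$ and $v\in\mathcal V_j$, depending only on $\gamma$, such that*

$$\operatorname{Var}g_{n,k}(t)\asymp v(N) \tag{4}$$

*for all large $n$, uniformly over admissible $k$.*

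*(ii) Conversely, for every $j\in\{0,\dots,J\}$ and $v\in\mathcal V_j$, there is a stationary Gaussian m-END sequence, with $M=1$, for which (4) holds.*

**Remark 2.2** In particular, the variance can have order $N^{-\alpha}$ if and only if
$$\alpha\in[1,3]\cup[5,7]\cup\dots\cup[2r-1,2r+1].$$

Next we identify the most favourable errors. Put $\kappa(z)=\int(\partial_y^rE_0(z,y))^2\,dy$.

**Theorem 2.2** *Suppose (H₁)–(H₃) hold and $k=k(n)$ is admissible.*

*(i) For $n\ge n_0(m,\phi,t,\tau)$ we have $\operatorname{Var}g_{n,k}(t)\ge c\sigma^2N^{-2r-1}$, where $c$ depends only on $m$ and $\phi$.*

*(ii) If $N\to\infty$, then*

$$\frac{N^{2r+1}\operatorname{Var}g_{n,k}(t)}{\kappa(2^kt)}\longrightarrow\Lambda,\qquad \sigma^2\binom{2r}{r}^{-1}\le\Lambda\le\infty .$$

*The lower bound for $\Lambda$ is attained if and only if $\gamma$ is the covariance of the $r$th difference of a white noise. Gaussian errors with this covariance are m-END.*

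We turn to the estimation error. For $0<\beta\le1$, let

$$\mathcal L=\{g:\ |g|\le1,\ |g(s)-g(s')|\le|s-s'|^\beta\ \text{on }[0,1]\}.$$

Take $v$ from Theorem 2.1(i). For $\lambda\ge1$ and large $n$, let $x_n(\lambda)$ be the unique solution of $\lambda v(x)=(x/n)^{2\beta}$. Set

$$\delta_n=(x_n(1)/n)^\beta,\qquad \delta_n^*=(x_n(\log n)/n)^\beta .$$

**Theorem 2.3** *Suppose (H₁)–(H₃) hold.*

*(i) We have*

$$\mathcal R_n:=\min_{k\ \mathrm{admissible}}\ \sup_{g\in\mathcal L}\big(E|g_{n,k}(t)-g(t)|^2\big)^{1/2}\asymp\delta_n .$$

*Every affine estimator of $g(t)$ has maximal root mean square error at least $c\delta_n$ over $\mathcal L$. If the rows are Gaussian vectors, this holds for every estimator.*

*(ii) Let the rows be Gaussian vectors. For a suitable admissible $k(n)$, and for every sequence of estimators $T_n$,*

$$\sum_n\sup_{g\in\mathcal L}P(|g_{n,k}(t)-g(t)|>C\delta_n^*)<\infty,\qquad \sum_n\sup_{g\in\mathcal L}P(|T_n-g(t)|>c\delta_n^*)=\infty .$$

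*(iii) The clipped wavelet estimator (19) attains the upper bounds in (i) and (ii). It depends on $\phi,\beta,t,\tau$, but not on the law of the errors.*

Write $\rho(\alpha)=\alpha\beta/(\alpha+2\beta)$.

**Corollary 2.1** *Under (H₁)–(H₃), there is $j\le J$ such that, for all large $n$,*

$$cn^{-\rho(4j+3)}\le\mathcal R_n\le Cn^{-\rho(4j+1)}.$$

*An array satisfying (H₁) and (H₂) with $\mathcal R_n\asymp n^{-\theta}$ exists if and only if $\theta\in\bigcup_{j=0}^J[\rho(4j+1),\rho(4j+3)]$. For $\beta=1$ this set is*

$$\Big[\frac13,\frac35\Big]\cup\Big[\frac57,\frac79\Big]\cup\dots\cup\Big[\frac{2r-1}{2r+1},\frac{2r+1}{2r+3}\Big].$$

**Remark 2.3** The exponent $1/3$ approached in [7] is the left end of the first band. The rate cannot move between bands along subsequences. Thus, for $\beta=1$, $\liminf n^{3/5}\mathcal R_n=0$ already implies $m\ge3$ and $\mathcal R_n=O(n^{-5/7})$. For Gaussian errors, Theorem 2.3 shows that the minimax risk itself has these gaps.

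The last theorem limits the rate of complete consistency without Gaussianity.

**Theorem 2.4** *Suppose (H₁)–(H₃) hold and $E|\varepsilon|^p<\infty$ for some $p>2$. Put*

$$\theta_p=\max\Big\{\rho(2r+1),\ \beta\Big(1-\frac{p-2}{2pr}\Big)\Big\}.$$

*If $0<\eta_n=o(n^{-\theta_p})$, then for every admissible $k(n)$,*

$$\sum_n\sup_{g\in\mathcal L}P(|g_{n,k}(t)-g(t)|>\eta_n)=\infty .$$

**Remark 2.4** Let $m\le2$, $p\ge10$ and $\beta=1$. Then $\theta_p=3/5$, while first differences of Gaussian white noise have $\delta_n^*\asymp n^{-3/5}(\log n)^{1/5}$. So $3/5$ is the best exponent of complete consistency in this setting. We do not claim that Theorem 2.4 is sharp when $\theta_p>\rho(2r+1)$.

## 3 Some auxiliary lemmas

The first lemma removes $M$ by a tensor power argument.

**Lemma 3.1** *Under (H₁) and (H₂), $\gamma(h)\le0$ for $|h|\ge m$, and $\sum_h|\gamma(h)|<\infty$.*

*Proof* Fix $h\ge m$. For $K\ge1$, take the row $n=K(h+m)$ and put $i_l=(l-1)(h+m)+1$ for $1\le l\le K$. The $2K$ indices $i_l,\ i_l+h$ are at mutual distance at least $m$. For real $x,y$, let $B_l=\{\varepsilon_{n,i_l}>x,\ \varepsilon_{n,i_l+h}>y\}$ and

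$$b_K=\frac1K\sum_lP(B_l),\qquad p_K=\frac1K\sum_lP(\varepsilon_{n,i_l}>x)P(\varepsilon_{n,i_l+h}>y).$$

Fix an integer $d\ge1$. At most a fraction $d^2/K$ of the $d$-tuples from $\{1,\dots,K\}$ have a repeated entry. Jensen's inequality, followed by Definition 1.1 for the other tuples, gives

$$b_K^d\le E\Big(\frac1K\sum_l1_{B_l}\Big)^d\le Mp_K^d+\frac{d^2}K .$$

Hence $\limsup_K(b_K-p_K)\le M^{1/d}-1$. Letting $d\to\infty$ shows that this upper limit is at most zero.

Hoeffding's identity [15] states that $\operatorname{Cov}(X,Y)=\iint\operatorname{Cov}(1_{X>x},1_{Y>y})\,dx\,dy$ for square-integrable $X,Y$. Therefore $\gamma(h)=\iint(b_K-p_K)\,dx\,dy$ for every $K$. Since $|\operatorname{Cov}(1_A,1_B)|\le\min\{P(A),P(A^c)\}$, stochastic domination gives

$$|b_K-p_K|\le CP\big(2|\varepsilon|>\max(|x|,|y|)\big).$$

The right side has integral $16CE\varepsilon^2$. The reverse Fatou lemma yields $\gamma(h)\le0$.

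Finally, $0\le n^{-1}\operatorname{Var}\sum_i\varepsilon_{ni}=\sum_{|h|<n}(1-|h|/n)\gamma(h)$. Monotone convergence gives $\sum_{|h|\ge m}|\gamma(h)|\le(2m-1)\sigma^2$. □

Let $\mathcal C_m$ be the set of nonnegative functions $f(\omega)=\sum_h\gamma(h)e^{\mathrm ih\omega}$, not identically zero, whose coefficients are real, even, absolutely summable, and nonpositive for $|h|\ge m$. By Lemma 3.1, the spectral density $f$ of the errors lies in $\mathcal C_m$. Put

$$W(x)=\int_{-1/x}^{1/x}f(\omega)\,d\omega\quad(x\ge1),\qquad u=u(\omega)=2-2\cos\omega .$$

We need some cosine polynomials. Let $\mathcal SP=(P(0)-P)/u$, and let $R_{d,l}=\mathcal S^d(2\cos l\omega)$ for $l\ge1$. Then

$$F_l:=R_{1,l}=\frac{2-2\cos l\omega}{u}=\sum_{|h|<l}(l-|h|)e^{\mathrm ih\omega},\qquad 0\le F_l\le F_l(0)=l^2 .$$

By induction, for $1\le d\le l$ the polynomial $R_{d,l}$ has degree $l-d$, and both its values and its coefficients are nonnegative. Iterating $P=P(0)-u\,\mathcal SP$ gives

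$$2\cos l\omega=\sum_{i<d}(-u)^iR_{i,l}(0)+(-u)^dR_{d,l}(\omega),\qquad R_{d,l}(0)=\frac2{(2d)!}\prod_{i=0}^{d-1}(l^2-i^2). \tag{5}$$

The second formula comes from the Taylor expansion at 1 of the Chebyshev polynomial, evaluated at $\cos\omega=1-u/2$.

For fixed $j\ge0$, we also have, uniformly in $x\ge1$ and real $h$,

$$\int_{-1/x}^{1/x}u^{2j}(1-\cos h\omega)\,d\omega\asymp x^{-4j-1}\min(1,h^2/x^2). \tag{6}$$

Indeed, $u\asymp\omega^2$ on $[-\pi,\pi]$. The function $y\mapsto\int_0^1\xi^{4j}(1-\cos y\xi)\,d\xi$ is continuous and positive for $y>0$, has order $y^2$ at zero, and has a positive limit at infinity.

The next lemma explains both the gaps and the parity. If $f$ vanishes faster than $u$, a factor $u^2$ splits off and $m$ drops by two.

**Lemma 3.2** *Let $f\in\mathcal C_m$. There are $j\in\{0,\dots,J\}$ and $f_0\in\mathcal C_{m-2j}$ such that $f=u^{2j}f_0$ and $\lim_{\omega\to0}f_0/u$ exists in $(0,\infty]$. Moreover, $W\asymp v$ on $[1,\infty)$ for some $v\in\mathcal V_j$.*

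*Proof* For $0<|\omega|\le\pi$,

$$\frac{f(\omega)}u=\frac{f(0)}u-\sum_{l\ge1}\gamma(l)F_l(\omega). \tag{7}$$

By Fatou's lemma and $F_l\le l^2$, the sum $\sum_{l\ge m}|\gamma(l)|F_l(\omega)$ tends to $\sum_{l\ge m}l^2|\gamma(l)|\in[0,\infty]$ as $\omega\to0$. So $D=\lim f/u$ exists in $[0,\infty]$. If $D>0$, take $j=0$.

Suppose $D=0$. Then $f(0)=0$, $\sum l^2|\gamma(l)|<\infty$ and $\sum_{l\ge1}l^2\gamma(l)=0$. Hence (7) becomes

$$f=u\sum_{l\ge1}\gamma(l)(l^2-F_l)=u^2\sum_{l\ge2}\gamma(l)R_{2,l}\qquad(0<|\omega|\le\pi). \tag{8}$$

If $m\le2$, every term of the last sum is nonpositive, which forces $f\equiv0$. Thus $m\ge3$. Since $f\ge0$,

$$\sum_{l\ge m}|\gamma(l)|R_{2,l}(\omega)\le\sum_{2\le l<m}|\gamma(l)|R_{2,l}(0).$$

Fatou's lemma gives $\sum_l|\gamma(l)|R_{2,l}(0)<\infty$. As $R_{2,l}(0)$ is the $\ell^1$ norm of the coefficients of $R_{2,l}$, the function $f_1=\sum_{l\ge2}\gamma(l)R_{2,l}$ has absolutely summable coefficients.

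The degree of $R_{2,l}$ is $l-2$, so only terms with $l\ge m$ contribute to the coefficients of $f_1$ at lags $|h|\ge m-2$. Therefore $f=u^2f_1$ with $f_1\in\mathcal C_{m-2}$. Repeat the argument with $f_1$. The process stops after $j$ steps with $m-2j\ge1$, which proves the first assertion.

Let $\gamma_0$ denote the coefficients of $f_0$. Near zero,

$$f_0(\omega)\asymp w_0+\sum_{h\ge1}w_h(1-\cos h\omega)$$

for some summable $w_h\ge0$, not all zero. There are three cases, and unspecified weights are zero.

- If $f_0(0)>0$, take $w_0=1$.
- If $\lim f_0/u<\infty$, take $w_1=1$.
- Otherwise take $w_h=|\gamma_0(h)|$ for $h\ge m-2j$. By (7), the remaining lags contribute $O(u)=o(f_0)$.

By (6), for large $x$,

$$W(x)\asymp v(x):=x^{-4j-1}\Big(w_0+\sum_{h\ge1}w_h\min(1,h^2/x^2)\Big). \tag{9}$$

Both sides are positive and continuous, so (9) holds on $[1,\infty)$. This $v$ satisfies (3). □

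**Lemma 3.3** *For every $v\in\mathcal V_j$ there is $f\in\mathcal C_{2j+1}$ with $W\asymp v$.*

*Proof* We first put $v$ in the form (9), up to constants, by the usual regularization of quasi-concave functions [16]. Define $\psi(y)=x^{4j+1}v(x)$ for $y=x^{-2}\in(0,1]$. Then $\psi$ is nondecreasing and $\psi(y)/y$ is nonincreasing. Hence $\inf_{0<z\le1}\psi(z)(1+y/z)$ is a concave nondecreasing function of $y$ lying between $\psi$ and $2\psi$.

Let $\psi_1$ be its linear interpolant at the nodes $h^{-2}$, $h\ge1$. Consecutive nodes have ratio at most 4, so $\psi_1\asymp\psi$. Let $s_h$ be the slope of $\psi_1$ on $[(h+1)^{-2},h^{-2}]$, and set

$$s_0=0,\qquad w_0=\psi_1(0+),\qquad w_h=(s_h-s_{h-1})/h^2\ge0 .$$

Integrating the slope gives $\psi_1(y)=w_0+\sum_{h\ge1}w_h\min(1,h^2y)$. In particular, $\sum w_h<\infty$.

Put $d=2j$. For $h\ge1$ and $l=h+d$, the function $\chi_h=R_{d,l}/R_{d,l}(0)$ is the characteristic function of a symmetric integer variable $X_h$ with $|X_h|\le h$. By (5),

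$$EX_h^2=2\lim_{\omega\to0}\frac{1-\chi_h}u=\frac{2R_{d+1,l}(0)}{R_{d,l}(0)}=\frac{2(l^2-d^2)}{(2d+1)(2d+2)}\ge ch^2 .$$

Define

$$f=u^d\Big(w_0+\sum_{h\ge1}w_h(1-\chi_h)\Big).$$

This function is nonnegative and nonzero, and its coefficients are absolutely summable. Because $d$ is even, (5) shows that $u^d(1-\chi_h)$ is a cosine polynomial of degree at most $d$ minus a positive multiple of $\cos l\omega$. Hence $f\in\mathcal C_{d+1}$.

Finally,

$$\frac{X_h^2}{h^2}\min(1,h^2/x^2)\le\min(1,X_h^2/x^2)\le\min(1,h^2/x^2).$$

Take expectations and apply (6) to $1-\chi_h=E(1-\cos X_h\omega)$. This gives $W(x)\asymp x^{-4j-1}\psi_1(x^{-2})\asymp v(x)$. □

The following bound is uniform over $\mathcal C_m$.

**Lemma 3.4** *If $f\in\mathcal C_m$, then $W(x)\ge c_m\gamma(0)x^{-2r-1}$ for all $x\ge1$.*

*Proof* Fix a real even Schwartz function $B$ with $B(0)=1$ and Fourier transform supported in $[-\frac12,\frac12]$. Then

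$$Q_x(y):=B(y)^2\prod_{l=1}^r\Big(\frac{l^2}{x^2}-y^2\Big)=\int_{-1}^1q_x(\xi)e^{\mathrm i\xi y}\,d\xi ,$$

where $|q_x|\le C_m$ uniformly in $x\ge1$. We have $Q_x(h/x)=0$ for $1\le|h|\le r$. For $|h|\ge r+1$, we have $\gamma(h)\le0$ because $r+1\ge m$, and $Q_x(h/x)\le0$ because $r$ is odd. Thus

$$\gamma(0)(r!)^2x^{-2r}\le\sum_h\gamma(h)Q_x(h/x)=\int_{-1}^1q_x(\xi)f(\xi/x)\,d\xi\le C_mxW(x).\qquad\square$$

For all $i\in\mathbb Z$, put $a_i=\int_{(i-1)/n}^{i/n}E_k(t,s)\,ds$.

**Lemma 3.5** *Suppose (H₃) holds and $1\le2^k\le n$. Then $\sum_{i\in\mathbb Z}a_i=1$. For every $A>0$ and $0\le d\le r+1$,*

$$|\Delta^da_i|\le C_AN^{-d-1}\Big(1+\frac{|i-nt|}N\Big)^{-A},\qquad \sum_{i\notin[1,n]}|a_i|\le C_{A,t}2^{-kA}. \tag{10}$$

*The function $\kappa$ is bounded above and away from zero, and*

$$N^{2r+1}\sum_i(\Delta^ra_i)^2=\kappa(2^kt)+O(1/N). \tag{11}$$

*There is also $C_*=C_*(\phi,\beta,t)$ such that*

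$$\sup_{g\in\mathcal L}|Eg_{n,k}(t)-g(t)|\le C_*2^{-k\beta}. \tag{12}$$

*Proof* Let $z=2^kt$ and $K(y)=E_0(z,y)$, so that $a_i=\int_{(i-1)/N}^{i/N}K$. The projection kernel of a regular multiresolution analysis reproduces constants, that is, $\int K=1$ [17, Chap. 2]. Hence $\sum a_i=1$.

By (H₃), $|K^{(d)}(y)|\le C_A(1+|y-z|)^{-A}$ for $d\le r+1$, uniformly in $z$. Moreover, $N^{d+1}\Delta^da_i$ is a weighted average of $K^{(d)}$ over $[(i-1)/N,(i+d)/N]$. This proves the first bound in (10), and summation proves the second.

For $y\in[(i-1)/N,i/N]$, the same facts give
$$N^{r+1}\Delta^ra_i=K^{(r)}(y)+O\big(N^{-1}(1+|y-z|)^{-2}\big).$$
Squaring and integrating proves (11). The function $\kappa$ is continuous and 1-periodic. It has no zero, since a decaying function with integral 1 is not a polynomial.

Finally, the bias is at most $\sum_{i=1}^n|a_i||t_{ni}-t|^\beta+\sum_{i\notin[1,n]}|a_i|$. So (10) gives (12). □

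The last lemma is the Rosenthal-type inequality of Xu et al. [6].

**Lemma 3.6** *If $p\ge2$ and $X_1,\dots,X_n$ are centred and m-END with constant $M$, then*

$$E\Big|\sum_iX_i\Big|^p\le C_{m,p,M}\Big\{\sum_iE|X_i|^p+\Big(\sum_iEX_i^2\Big)^{p/2}\Big\}.$$

## 4 Proofs of main results

We begin with a reduction used for both Theorems 2.1 and 2.2. Put

$$\hat a(\omega)=\sum_{l\in\mathbb Z}a_le^{\mathrm il\omega},\qquad V=\frac1{2\pi}\int_{-\pi}^\pi|\hat a|^2f .$$

By Lemma 3.5, $|e^{-\mathrm int\omega}\hat a(\omega)-1|\le C_0N|\omega|$, where $C_0\ge1$ depends only on $\phi$. Thus $|\hat a|\ge1/2$ for $|\omega|\le1/(2C_0N)$. With Lemma 3.4, this gives

$$V\ge\frac{W(2C_0N)}{8\pi}\ge c(m,\phi)\,\sigma^2N^{-2r-1}. \tag{13}$$

The variance of $g_{n,k}(t)$ is the same integral with the weights restricted to $[1,n]$. By the triangle inequality in $L^2(f\,d\omega/2\pi)$,

$$|\operatorname{sd}(g_{n,k}(t))-V^{1/2}|\le\sigma\sum_{i\notin[1,n]}|a_i| .$$

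For admissible $k$, the right side is at most $C_{A,t}\sigma n^{-\tau A}$ for every $A$. Since $N\le n$, (13) implies

$$\operatorname{Var}g_{n,k}(t)=V\,(1+O(1/n)), \tag{14}$$

with an implied constant depending only on $m,\phi,t,\tau$.

**Proof of Theorem 2.1** We claim that $V\asymp v(N)$ whenever $W\asymp v$ with $v\in\mathcal V_j$ and $j\le J$. The lower bound follows from (13) and (3).

For the upper bound, note that $u^{(r+1)/2}|\hat a|\le\sum_i|\Delta^{r+1}a_i|$. So (10) gives

$$|\hat a(\omega)|\le C\min\{1,(N|\omega|)^{-r-1}\},\qquad|\omega|\le\pi .$$

Split the integral at the points $|\omega|=2^l/N$ with $1\le2^l\le N$. The remaining region lies in $|\omega|>1/2$. Hence

$$V\le C\sum_{1\le2^l\le N}2^{-(2r+2)l}\,W(N/2^l)+CN^{-2r-2}.$$

Since $4j+3\le2r+1$, (3) gives $v(N/2^l)\le2^{(2r+1)l}v(N)$ and $v(N)\ge v(1)N^{-2r-1}$. Thus $V\le Cv(N)$, as claimed.

Part (i) now follows from Lemmas 3.1 and 3.2 and (14).

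For (ii), take $f$ from Lemma 3.3, and take the centred stationary Gaussian sequence whose covariances are the coefficients of $f$. By Slepian's inequality [18], a Gaussian vector with nonpositive off-diagonal covariances satisfies both inequalities of Definition 1.1 with $M=1$. Since $2j+1\le m$, the sequence is m-END. The claim and (14) give (4). □

**Proof of Theorem 2.2** Part (i) follows from (13) and (14).

For (ii), let $f_*=f/u^r$. In the notation of Lemma 3.2, $f_*=u^{2j+1-r}(f_0/u)$. So $\Lambda:=\lim_{\omega\to0}f_*$ exists in $(0,\infty]$, and it is infinite unless $j=J$.

Let $b=\Delta^ra$, and let $\mu$ be the probability measure $|\hat b|^2d\omega/(2\pi\|b\|_2^2)$ on $[-\pi,\pi]$. Since $|\hat b|^2=u^r|\hat a|^2$, Parseval's identity, (10) and (11) give

$$V=\|b\|_2^2\int f_*\,d\mu,\qquad\int u\,d\mu=\frac{\|\Delta b\|_2^2}{\|b\|_2^2}=O(N^{-2}).$$

Thus $\mu$ concentrates at zero. The function $f_*$ is nonnegative and bounded outside each neighbourhood of zero, so $\int f_*\,d\mu\to\Lambda$. Together with (11) and (14), this proves the stated convergence.

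Suppose $\Lambda<\infty$. Then $j=J$, so $f_0\in\mathcal C_2$ and $f_0(0)=0$. By (7) and $F_1=1$,

$$f_*(\omega)=-\gamma_0(1)+\sum_{l\ge2}|\gamma_0(l)|F_l(\omega)\le-\gamma_0(1)+\sum_{l\ge2}l^2|\gamma_0(l)|=\Lambda .$$

Consequently,

$$\sigma^2=\frac1{2\pi}\int_{-\pi}^\pi u^rf_*\le\Lambda\binom{2r}r .$$

Equality holds exactly when $f$ is a multiple of $u^r$, the spectral density of an $r$th difference of white noise. The coefficient of $u^r$ at lag $r$ is $(-1)^r=-1$, and all later coefficients vanish. Hence $u^r\in\mathcal C_m$, and the corresponding Gaussian sequence is m-END by Slepian's inequality. □

**Proof of Theorem 2.3** Let $\lambda$ be $1$ or $\log n$, and write $x=x_n(\lambda)$ and $\delta=(x/n)^\beta$. With $v$ from Lemma 3.2,

$$W(x)\asymp v(x)=\delta^2/\lambda . \tag{15}$$

*Upper bounds.* Choose $k^*$ with $x\le n/2^{k^*}<2x$. Since $v(x)\le v(1)/x$, we have $x\le Cn^{2/3}\log n$. So $k^*$ is admissible for large $n$. Put $Z_k=g_{n,k}(t)-Eg_{n,k}(t)$, which does not depend on $g$. By (3) and (4), for admissible $k\le k^*$,

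$$\operatorname{sd}(Z_k)\le C2^{-(k^*-k)/2}\,\delta/\sqrt\lambda . \tag{16}$$

By (12), the bias at level $k^*$ is at most $C\delta$. Taking $\lambda=1$ gives the upper bound in (i). For Gaussian rows,
$$P\big(|Z_k|>2\sqrt{\log n}\,\operatorname{sd}(Z_k)\big)\le2n^{-2},$$
so $\lambda=\log n$ gives the upper bound in (ii).

*Lower bounds.* We build a regression function from the error spectrum:

$$G(s)=\frac{\delta}{2W(x)}\int_{-1/x}^{1/x}\cos\big(n\omega(s-t)\big)f(\omega)\,d\omega .$$

Then $G(t)=\delta/2$, $|G|\le\delta/2$ and $|G'|\le\delta n/(2x)$. Hence

$$|G(s)-G(s')|\le\delta\min\{1,n|s-s'|/x\}\le|s-s'|^\beta,$$

so $G\in\mathcal L$ for large $n$. For real $c_1,\dots,c_n$, the Cauchy–Schwarz inequality and (15) give

$$\Big|\sum_ic_iG(t_{ni})\Big|\le\frac\delta{2W(x)}\int_{-1/x}^{1/x}|\hat c|f\le C_1\sqrt\lambda\,\operatorname{sd}\Big(\sum_ic_i\varepsilon_{ni}\Big). \tag{17}$$

Take $\lambda=1$, and let the estimator $c_0+\sum c_iY_{ni}$ have standard deviation $S$ and maximal root mean square error $R$. Then $R\ge S$. Comparing its biases at $G$ and $-G$ gives

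$$R\ge\Big|G(t)-\sum_ic_iG(t_{ni})\Big|\ge\delta/2-C_1S .$$

Thus $R\ge\delta/(2+2C_1)$.

Now let the rows be Gaussian. Their covariance matrix $\Gamma$ is invertible, since $f>0$ on an interval. By (17), the vector $\mathbf G=(G(t_{ni}))_i$ satisfies $\mathbf G^\top\Gamma^{-1}\mathbf G\le C_1^2\lambda$.

Put $\zeta=\min(1,1/C_1)$. By the Neyman–Pearson lemma, the two error probabilities of any test between $g=\zeta G$ and $g=-\zeta G$ sum to at least $2\Phi(-\sqrt\lambda)$, where $\Phi$ is the standard normal distribution function. Using the sign of $T_n$ as a test, we obtain

$$\sup_{g\in\mathcal L}P(|T_n-g(t)|\ge\zeta\delta/2)\ge\Phi(-\sqrt\lambda). \tag{18}$$

For $\lambda=1$ this completes (i). For $\lambda=\log n$ the right side is at least $c(n\log n)^{-1/2}$, which is not summable. This completes (ii).

*The clipped estimator.* Let $k_0$ and $k_1$ be the smallest and largest admissible levels. Let $\Pi_k$ be the projection of $\mathbb R$ onto $[-3C_*2^{-k\beta},3C_*2^{-k\beta}]$, with $C_*$ from (12). Define

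$$\tilde g_n(t)=g_{n,k_0}(t)+\sum_{k_0<k\le k_1}\Pi_k(d_k),\qquad d_k=g_{n,k}(t)-g_{n,k-1}(t). \tag{19}$$

For $g\in\mathcal L$, (12) shows that $\Pi_k$ fixes $Ed_k$. Therefore

$$|\Pi_k(d_k)-Ed_k|\le\min\{|Z_k|+|Z_{k-1}|,\ 6C_*2^{-k\beta}\}.$$

Use the first bound for $k\le k^*$, the second for $k>k^*$, and (12) at level $k_1$. This yields

$$|\tilde g_n(t)-g(t)|\le2\sum_{k_0\le k\le k^*}|Z_k|+C\delta .$$

Minkowski's inequality and (16) give the upper bound in (i). For Gaussian rows, (16) and a union bound over the $O(\log n)$ levels bound the probability in (ii) by $O(n^{-2}\log n)$. □

**Proof of Corollary 2.1** By (3), $v(1)x^{-4j-3}\le v(x)\le v(1)x^{-4j-1}$. Inserting these bounds in the equation for $x_n(1)$ and applying Theorem 2.3(i) gives the bounds on $\mathcal R_n$. Conversely, $v(x)=x^{-\alpha}$ belongs to $\mathcal V_j$ for $4j+1\le\alpha\le4j+3$, and it gives $\delta_n=n^{-\rho(\alpha)}$. The sequence constructed for Theorem 2.1(ii) realizes this rate. □

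**Proof of Theorem 2.4** Suppose the series converges. Then its $n$th term is at most $1/n$ for infinitely many $n$, and we work along these $n$.

Let $Z=\sum_{i=1}^na_i\varepsilon_{ni}$. Taking $g=0$ gives $P(|Z|>\eta_n)\le1/n$. For any $g\in\mathcal L$, the error is $Z$ plus a deterministic bias. When $n\ge3$, both $Z$ and this error lie in $[-\eta_n,\eta_n]$ with positive probability. So every such bias is at most $2\eta_n$ in absolute value.

Apply this to $g(s)=\max(0,\ell^\beta-|s-t|^\beta)$ with $\ell=c_0N/n$. Since $|a_i|\le C/N$, the absolute bias is at least

$$\ell^\beta\big(1-C(2n\ell+1)/N\big)\ge\ell^\beta/2,$$

provided that $c_0$ is small and $N$ exceeds a constant. Because $\theta_p<\beta$, it follows that

$$N\le C+Cn\eta_n^{1/\beta}=o(n^{\nu}),\qquad \nu=1-\frac{\theta_p}\beta=\min\Big\{\frac{2\beta}{2\beta+2r+1},\frac{p-2}{2pr}\Big\}. \tag{20}$$

Multiplication by nonnegative constants preserves the m-END property. Applying Lemma 3.6 separately to the positive and negative parts of the weights gives

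$$E|Z|^p\le C\Big(\sum_ia_i^2\Big)^{p/2}\le CN^{-p/2}.$$

By Theorem 2.2(i) and Hölder's inequality,

$$cN^{-2r-1}\le EZ^2\le\eta_n^2+(E|Z|^p)^{2/p}P(|Z|>\eta_n)^{1-2/p}\le\eta_n^2+CN^{-1}n^{-(p-2)/p}.$$

Hence $c\le\eta_n^2N^{2r+1}+CN^{2r}n^{-(p-2)/p}$. By (20) and $\eta_n=o(n^{-\rho(2r+1)})$, both terms tend to zero. This contradiction completes the proof. □
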